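\documentclass[11pt,envcountsame]{llncs}
\let\doendproof\endproof
\renewcommand\endproof{~\hfill\qed\doendproof}
\usepackage{amsmath,amssymb}
\usepackage[ruled]{algorithm2e}

\newcommand{\I}{\mathcal{I}}
\newcommand{\Pp}{\mathcal{P}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cost}{\mathrm{cost}}

\begin{document}
\title{Paying for the Last Message: Asynchronous\\
BAR Transfer without a Trusted Observer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In N-party BAR Transfer (NBART), selfish processes pay for the messages they
send and a trusted observer rewards them. If the processes keep the accounts
themselves, the accounting messages must be rewarded too, and so must the
messages that record those rewards. We close this regress for $n$ risk-neutral
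players in a one-shot asynchronous system with ideal cryptography. Our reward
ledger tolerates any number of Byzantine faults and falls silent almost surely.
On top of it, NBART and a budgeted version of any halting algorithm become exact
equilibria: in fault-free executions, under every schedule, no coalition short
of the whole system can raise its expected reward net of message costs. For
NBART we also show that no behaviour of a known set of Byzantine processes makes
it optimal for a coalition with sufficiently few producers to withhold a
message forever from a correct process.

The rewards have an exponential tail of scale $O(n^2)$, and such a tail is
necessary. If a non-trivial, message-driven, quiescent algorithm agrees on
irrevocable rewards despite $t$ faults, $2\le t\le n-2$, and is a Nash
equilibrium under every fault-free schedule, then under some schedule its
rewards have a tail of scale $\Omega(t^2)$. In particular, no such algorithm has
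fixed or bounded rewards.
\end{abstract}

\section{Introduction}

A system built from volunteers has to survive faulty participants, and it has to
persuade the others to spend their bandwidth. The BAR
model~\cite{aiyer} combines the two requirements, and they conflict. Fault
tolerance makes messages redundant, and a selfish process would rather not send
a redundant message. In an asynchronous system it cannot be caught, because
nobody can tell an omitted message from a slow one.

Vila\c{c}a, Denysyuk, and Rodrigues~\cite{vdr} study this conflict for a single
asynchronous transfer of a value from producers to consumers, a problem
introduced in~\cite{vlcr}. Their incentives come from a trusted observer, which
collects receipts and grants rewards. The observer never fails, and nobody has
to pay it.

This paper asks whether the participants can do the observer's work. Replicating
the observer only moves the difficulty. The replicas must exchange messages to
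agree on the rewards. A replica will send these only if doing so affects its
reward, and agreeing on that effect takes further messages. Yet a one-shot
execution has to fall silent. We show that all these messages can be paid for,
and we determine how variable the payments must be.

\subsubsection{Related Work}

Abraham et al.\ implement trusted mediators in equilibria that resist coalitions
and faults, in synchronous~\cite{adgh06} and asynchronous~\cite{adgh19} systems.
Their messages are free. With costly messages, Clement et al.~\cite{clement} and
Wong et al.~\cite{regret} show that obeying a fault-tolerant algorithm cannot be
optimal against every pattern of faults: a player who knows that a peer has
crashed will not write to it.

The positive results for costly messages that we know of leave the end of the
execution to an additional assumption. Aiyer et al.~\cite{aiyer} use a
long-lived service and pessimistic players, and Wong, Leners, and
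Alvisi~\cite{altruism} use altruists. The transfer of~\cite{vdr} uses the
observer, players who expect the worst faults, and a promptness principle.
Amoussou-Guenou et al.~\cite{amoussou} analyse costly votes in a synchronous
committee and take the payment of rewards as given. Fassman et al.~\cite{fassman}
price dissemination through certificates that are settled on an underlying
chain. McMenamin, Daza, and Pontecorvi~\cite{byra} do record rewards inside the
protocol. Their protocol runs indefinitely under partial synchrony, and their
players assume that nobody is Byzantine. Punishing silence is not an
alternative, since liveness violations cannot be attributed even under partial
synchrony~\cite{liveness}.

Colluders can skip the messages that they owe each other~\cite{vdr,fassman}. We
therefore follow the \emph{cotolerance} of~\cite{vdr}, which constrains only what
a coalition shows to outsiders; see also~\cite{friends}.

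Several of our tools are borrowed. Paying by lottery tickets that are decided by
the recipient's unique signature is the micropayment technique of Micali and
Rivest~\cite{micropay}. Halpern and Teague~\cite{ht} use a random ending to defeat
backward induction. The regress of monitoring the monitors is familiar in
economics. Rahman~\cite{rahman} resolves it with a trusted principal. Levine and
Modica~\cite{levine} resolve it with randomly ending rounds of peer audits,
which is the closest precedent for our construction. Neither treats asynchrony
or agreement on payments in the presence of faults. One step of our lower bound
is the isolation argument of Dolev and Reischuk~\cite{dr}.

\subsubsection{Contributions}

Throughout, players maximise expected credit minus the cost of the messages they
send. The positive results assume ideal signatures, hash functions, and
verifiable random functions.

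The first contribution is a ledger of rewards that pays for its own maintenance
and needs no trusted participant. It yields an NBART algorithm with the fault
tolerance of~\cite{vdr} (Theorem~\ref{thm:correct}). In fault-free executions,
under every schedule, following the algorithm is exactly optimal for every
coalition other than the whole system (Theorem~\ref{thm:exact}). This is the
case in which free riding is most tempting, since no single player is needed.
The same holds for any halting asynchronous algorithm once its traffic is given
a fixed budget (Theorem~\ref{thm:general}). A variant in which payments sum to
zero resists minority coalitions that cannot stall the underlying algorithm
(Theorem~\ref{thm:zerosum}).

The second contribution concerns NBART with faults, where exact optimality is
impossible. Suppose that a coalition contains $K$ of the $N_\Pp$ producers, knows
which processes are Byzantine, and $N_\Pp\ge 2F_\Pp+K+1$, where $F_\Pp$ bounds
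the number of Byzantine producers. Whatever the Byzantine processes do, the
coalition can approach its optimal utility by strategies that preserve
correctness, and it strictly loses by withholding a message forever from a
correct process (Theorem~\ref{thm:byz}).

The third contribution is a lower bound (Theorem~\ref{thm:lower}). Take any
message-driven, quiescent algorithm that sends some message, agrees on
irrevocable rewards despite $t$ faults, $2\le t\le n-2$, and is a Nash
equilibrium under every fault-free schedule. Under some schedule its total
reward $X$ satisfies $\E e^{4X/t^2}=\infty$. Our ledger achieves
$\E e^{X/(24n^2)}<\infty$. Thus, under these conditions, bounded rewards cannot
replace the observer, and for $t=\Theta(n)$ the optimal scale of the tail is
$\Theta(n^2)$.

\subsubsection{Paper Organisation}

Section~\ref{sec:model} gives the model. Section~\ref{sec:alg} presents the
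algorithm, with its correctness and complexity. Section~\ref{sec:game} analyses
the incentives, and Section~\ref{sec:lower} proves the lower bound.

\section{System Model}
\label{sec:model}

A set $\I$ of $n$ processes communicates over reliable, authenticated, private
channels. A \emph{step} of a process is its start, the delivery of a message, or
a \emph{tick}, in which nothing is delivered. In a step, a process may send
finitely many messages to other processes. Algorithms may be randomised and are
\emph{message-driven}, meaning that they ignore ticks. A deviating player may act
on ticks. A process is \emph{correct} if it follows the algorithm.

An \emph{adversary} controls a fixed set $T$ of Byzantine processes and schedules
all steps. It sees the endpoints and length of every message, and the contents
of those addressed to $T$. It is \emph{fair} to a behaviour of the other
processes if, almost surely (a.s.), each of them takes infinitely many steps and
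all messages between them are delivered. We evaluate a behaviour only against
adversaries that are fair to it. A \emph{scheduler} is an adversary with
$T=\emptyset$.

A \emph{packet} holds a fixed number of hashes, signatures, and indices. The cost
of a message is the number of packets that it occupies, which is at least $1$,
and is borne by the sender. Receiving and computing are free.

Cryptography is ideal. Hashes do not collide, and signatures are unique and
unforgeable. Each process also has an ideal verifiable random
function~\cite{vrf}. This assigns to each name an independent bit of a prescribed
bias, and a unique, publicly checkable proof if the bit is $1$. Only a holder of
the key can evaluate the function. Deviating and Byzantine processes may share
their keys.

\subsection{NBART without an Observer}

Each process keeps a vector in $\mathbb{R}_{\ge0}^{\I}$, whose $i$-th coordinate
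is the \emph{credit} of $i$. The vector is initially zero and changes only on
deliveries. An algorithm \emph{keeps a $t$-tolerant ledger} if the following hold
whenever at most $t$ processes are Byzantine and the rest are correct.

\begin{itemize}
\item \textbf{L1} (\emph{Irrevocability}): No coordinate at a correct process ever
decreases.
\item \textbf{L2} (\emph{Quiescence}): Almost surely, the correct processes send
finitely many messages.
\item \textbf{L3} (\emph{Agreement}): Almost surely, the vectors of the correct
processes are eventually constant and equal.
\end{itemize}

In NBART, $\I$ consists of $N_\Pp$ producers and $N_\Cc$ consumers, of which at
most $F_\Pp$ and $F_\Cc$ are Byzantine. All non-Byzantine producers start with the
same value $v$, of known length. We require the properties of~\cite{vdr}, with
every process taking the observer's place.

\begin{itemize}
\item \textbf{NBART 1--4} (\emph{Transfer}): Every non-Byzantine consumer
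eventually consumes $v$, consumes only once, and consumes nothing else.
\item \textbf{NBART 5--7} (\emph{Certification}): At every non-Byzantine process,
the predicates \emph{hasProd}$(p)$ and \emph{hasAck}$(c)$ eventually become true,
and remain so, for all non-Byzantine producers $p$ and consumers $c$.
\end{itemize}

\section{Asynchronous NBART without an Observer}
\label{sec:alg}

\subsection{Overview of the Algorithm}

The algorithm has two layers. The \emph{base} does the useful work and issues a
receipt for the traffic on each link. The \emph{ledger} floods the receipts.
Every packet of the flood is a lottery ticket for its sender, drawn by its
receiver. A winning ticket is a new ledger entry and is flooded in turn.

The odds are set so that an entry gives rise to half an entry on average, which
makes the flood die out. The prize is set so that a ticket is worth more than it
costs. Tickets never expire, so a packet is worth sending even if its sender
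knows that everyone else has fallen silent.

\subsection{Algorithm in Depth}

\subsubsection{Bases.}
A \emph{base} is an algorithm that sends a bounded number of messages, together
with a set of $J$ \emph{jobs}. A job $s$ has a sender, a different receiver, and
a weight $w_s\ge1$. Its \emph{token} is the sender's signature on its name. The
receiver may declare the job \emph{complete}. We require the following.

\begin{itemize}
\item \textbf{B1}: A correct process completes $s$ only when it holds the token
and has received from the sender messages of total cost at least $w_s$. Different
jobs count different messages, none of them ledger packets.
\item \textbf{B2}: If all processes are correct, then a.s.\ every job is
completed, and the base messages on each link cost exactly the total weight of
the jobs on that link.
\end{itemize}

\subsubsection{The transfer base.}
We reuse the coding of~\cite{vdr}. Fix $1\le B\le N_\Pp-F_\Pp$. A Reed--Solomon
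code turns $v$ into one block per producer, so that any $B$ blocks determine $v$.
Let $h_v$ be the vector of the hashes of the blocks. Each consumer $c$ expects
blocks from a fixed set of $B+F_\Pp$ producers.

Producer $p$ sends one message to each consumer $c$, in a fixed encoding. It
contains $h_v$, the token of job $(p,c)$, and the block of $p$ if $c$ expects it.
The cost of this message is the weight of the job.

A message from $p$ is a \emph{vote for $h$} if it has this form with hash vector
$h$, its token is valid, and its block, if one is expected, hashes to $h[p]$. A
consumer \emph{adopts} the first $h$ for which it has votes from $N_\Pp-F_\Pp$
producers. From then on, it completes $(p,c)$ as soon as it holds a vote for $h$
from $p$. It decodes and consumes once, when its votes for $h$ contain $B$
blocks. Properties B1 and B2 are immediate.

\subsubsection{The ledger.}
Fix a \emph{wage} $\rho>1$, and let $m=n(n-1)$ and $q=1/(2m)$. We define a forest
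of \emph{slots}. Its roots are the jobs. Every slot $e$ has $m$ children
$(e,i,j)$, one for each sender $i$ and receiver $j\ne i$. These are \emph{relay
slots}, and they have weight $1$. The name of a relay slot refers to its parent by
a hash, so names have fixed length. For a set $Y$ of slots, $w(Y)$ is its total
weight.

Let $q_s=1$ for a job and $q_s=q$ for a relay slot. The verifiable random
function of the receiver of $s$ defines a bit $\xi_s$ with $\Pr[\xi_s=1]=q_s$. The
token of a relay slot is again its sender's signature on its name. The
\emph{certificate} of $s$ consists of its name, its token, and the proof that
$\xi_s=1$. The \emph{packet} of $(e,i,j)$ consists of the certificate of $e$ and
the token of $(e,i,j)$, and costs $1$.

Each process $j$ runs Algorithm~\ref{alg:ledger} and keeps a set $\Lambda_j$ of
\emph{entries}, initially empty. An entry $s$ credits its sender with
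$\rho w_s/q_s$.

\begin{algorithm}[h]
\caption{Ledger (process $j$)}
\label{alg:ledger}
{\small
\begin{tabbing}
xxx\=xx\=xx\=xx\kill
01 \> \textbf{procedure} \emph{add}$(e)$\\
02 \> \> \textbf{if} $e\notin\Lambda_j$ \textbf{then}\\
03 \> \> \> $\Lambda_j:=\Lambda_j\cup\{e\}$;\\
04 \> \> \> \textbf{forall} $k\ne j$ \textbf{do} send the packet of $(e,j,k)$ to $k$;\\[1ex]
05 \> \textbf{procedure} \emph{accept}$(s)$\\
06 \> \> evaluate $\xi_s$; \textbf{if} $\xi_s=1$ \textbf{then} form the certificate of $s$ and \emph{add}$(s)$;\\[1ex]
07 \> \textbf{upon} completing job $s$ \textbf{do} \emph{accept}$(s)$;\\[1ex]
08 \> \textbf{once} the packet of $(e,i,j)$ has been delivered from $i$,\\
   \> \> \textbf{and} $e$ is a job or its parent is in $\Lambda_j$ \textbf{do}\\
09 \> \> \emph{add}$(e)$; \emph{accept}$((e,i,j))$;
\end{tabbing}}
\end{algorithm}

\subsection{Predicates}

At process $j$, \emph{hasProd}$(p)$ is true if $\Lambda_j$ contains at least
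$N_\Cc-F_\Cc$ jobs with sender $p$. Similarly, \emph{hasAck}$(c)$ is true if
$\Lambda_j$ contains at least $N_\Pp-F_\Pp$ jobs with receiver $c$.

\subsection{Correctness}

Let $\W$ be the set of slots $s$ such that $s$ and all its ancestors have bit $1$.
Let $\U$ consist of the jobs and the children of members of $\W$. Both sets are
determined by the bits, so no behaviour can alter them.

\begin{lemma}
\label{lem:finite}
$\E|\W|=2J$ and $\E e^{|\W|/6}\le 2^J$.
\end{lemma}

\begin{proof}
The set $\W$ consists of $J$ independent branching processes with mean offspring
$qm=1/2$, which gives the mean. Let $Z_d$ count the members of one of them at
depth at most $d$, and let $y_d=\E e^{Z_d/6}$. Then $y_0=e^{1/6}\le2$. If
$y_d\le2$, then
\[
y_{d+1}=e^{1/6}(1-q+qy_d)^m\le e^{1/6+1/2}<2 .
\]
Monotone convergence and independence give the second claim.
\end{proof}

\begin{lemma}
\label{lem:ledger}
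Whatever the other processes do, the sets $\Lambda_j$ of the correct processes
stay within $\W$ and a.s.\ reach a common final value $\Lambda$. Hence a base
combined with Algorithm~\ref{alg:ledger} keeps a $t$-tolerant ledger for every
$t$.
\end{lemma}

\begin{proof}
A process adds a slot only with its certificate, and only after adding its
parent. So $\Lambda_j$ is closed under ancestors and lies in $\W$, which is a.s.\
finite. A process sends $n-1$ packets per entry and never removes an entry. This
gives L1 and L2.

If $i$ and $j$ are correct and $e\in\Lambda_i$, then $i$ has sent $j$ the
certificates of $e$ and of all its ancestors, in their packets. By induction on
depth, $j$ adds each of them. This gives L3.
\end{proof}

\begin{theorem}
\label{thm:correct}
Let $N_\Pp\ge2F_\Pp+1$ and $N_\Cc\ge F_\Cc+1$. If the non-Byzantine processes are
correct, the transfer base with the ledger satisfies NBART 1--7.
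\end{theorem}

\begin{proof}
Since $N_\Pp-F_\Pp>F_\Pp$, a correct consumer can adopt only $h_v$. It does so at
the latest when the votes of the non-Byzantine producers have arrived. At least
$B$ of these contain blocks, and every block in a vote for $h_v$ is genuine. This
gives Transfer.

Every job between non-Byzantine processes is therefore completed and added by its
receiver. By Lemma~\ref{lem:ledger} it reaches every non-Byzantine process. This
gives Certification.
\end{proof}

\subsection{Complexity Analysis}

Correct processes send at most $m|\W|$ ledger packets, which is $2Jm$ in
expectation. For NBART this adds $O(n^4)$ packets to the transfer of~\cite{vdr},
independently of the length of $v$.

Let $C$ be the total weight of the jobs. Whatever the other processes do, the
total credit $X$ at a correct process is at most $\rho C+2\rho m(|\W|-J)$. By
Lemma~\ref{lem:finite},
\begin{equation}
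\label{eq:tail}
\E X\le\rho\,(C+2Jm)\qquad\text{and}\qquad \E e^{X/(12\rho n^2)}<\infty .
\end{equation}
The first bound is $\rho$ times the expected cost of a fault-free execution, and
$\rho$ may be arbitrarily close to $1$.

\section{Game Theoretic Analysis}
\label{sec:game}

\subsection{Definitions}

A \emph{coalition} is a non-empty set $S$, disjoint from $T$, such that
$H=\I\setminus(S\cup T)$ is non-empty. Unless stated otherwise, the processes in
$H$ are correct. The coalition acts as one machine. It takes a step whenever a
member does, sees everything delivered to its members, and may send on the
links of any member. Its internal communication is free. This also models one
participant with several identities.

A \emph{strategy} $\tau$ is any behaviour of this machine, possibly randomised.
The prescribed strategy $\sigma_S$ runs the code of every member and delivers
internal messages at once.

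\subsection{Expected Utility and Solution Concept}

The utility $u_S(\tau,A)$ against adversary $A$ is the expected final credit of
the members of $S$, as recorded in $H$, minus the expected cost of their messages
to non-members. A \emph{best response} is a strategy that maximises it. Unlike
in~\cite{vdr}, we take no minimum over adversaries: each guarantee holds for
every adversary separately.

\begin{definition}
An algorithm is an \emph{$\epsilon$-equilibrium} if
$u_{\{i\}}(\tau,A)\le u_{\{i\}}(\sigma_{\{i\}},A)+\epsilon$ for every player $i$,
strategy $\tau$, and scheduler $A$. It is \emph{cotolerant for $S$} if, under
every scheduler, $\sigma_S$ is a best response, and every best response a.s.\
sends on each link leaving $S$ the same multiset of messages as $\sigma_S$, given
the same keys and bits.
\end{definition}

\subsection{Tolerance to Collusion}

Call a slot \emph{outbound} if its sender is in $S$ and its receiver is in $H$.
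Let $O$ be the set of outbound slots that are accepted in an execution, and let
$O^*$ be the set of outbound slots in $\U$. By Lemma~\ref{lem:ledger} and B1,
\begin{equation}
\label{eq:basic}
O\subseteq O^*\qquad\text{and}\qquad \cost\ge w(O),
\end{equation}
where $\cost$ is what the coalition spends. For a set $Y$ of entries, let $I(Y)$
be the credit that $S$ obtains from those whose receiver is in $S\cup T$.

The coalition may know many bits in advance, and it may wait to learn more. The
next lemma shows that this does not help it to select winning tickets.

\begin{lemma}
\label{lem:wage}
For every base, strategy, and adversary,
\[
u_S(\tau,A)=\rho\,\E w(O)+\E I(\Lambda)-\E\,\cost .
\]
\end{lemma}

\begin{proof}
Fix an outbound slot $s$. Only its receiver can evaluate $\xi_s$, and it does so
only on accepting $s$. Hence $s\in\Lambda$ exactly when $s\in O$ and $\xi_s=1$.

Fix all randomness other than $\xi_s$. The execution up to the acceptance of $s$
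does not depend on $\xi_s$, so the event $s\in O$ is independent of $\xi_s$. The
expected credit from $s$ is therefore
\[
(\rho w_s/q_s)\,q_s\Pr[s\in O]=\rho w_s\Pr[s\in O].
\]
Sum over the outbound slots. All other credit of $S$ is counted in $I(\Lambda)$.
\end{proof}

\begin{theorem}
\label{thm:exact}
For every base, every coalition $S\ne\I$, and every scheduler, $\sigma_S$ is a best
response. Under any best response, a.s.\ $\Lambda=\W$, $O=O^*$, and
$\cost=w(O^*)$.
\end{theorem}

\begin{proof}
Under $\sigma_S$ the execution is one in which all processes are correct. By B2
all jobs are accepted, and by induction on depth so are all slots of $\U$. Thus
$\Lambda=\W$, $O=O^*$, and $\cost=w(O^*)$.

Now let $O$, $\Lambda$, and $\cost$ refer to a strategy $\tau$.
Lemma~\ref{lem:wage} gives
\begin{align*}
u_S(\sigma_S,A)-u_S(\tau,A)={}&(\rho-1)\,\E w(O^*\setminus O)\\
&+\E[I(\W)-I(\Lambda)]+\E[\cost-w(O)] .
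\end{align*}
By \eqref{eq:basic} and Lemma~\ref{lem:ledger}, the three random variables are
non-negative. So $\sigma_S$ is a best response, and for any best response they
vanish a.s.

Finally, every $e\in\W$ has a child in $O^*$, whose receiver adds $e$ before
accepting the child. Hence $O=O^*$ implies $\Lambda=\W$.
\end{proof}

To outsiders, a coalition that plays $\sigma_S$ is a set of correct processes with
fast internal links. Hence, for every partition of $\I$ into two or more
coalitions, the prescribed strategies form a Nash equilibrium under every
scheduler. No process has to be Altruistic, and delay brings no gain.

\begin{corollary}
The NBART algorithm is cotolerant for every coalition that does not contain all
the producers.
\end{corollary}

\begin{proof}
Take a best response and a producer $p_0\notin S$. Since $\Lambda=\W$, every
consumer $c\notin S$ completes $(p_0,c)$, so it has adopted $h_v$. Each job $(p,c)$
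with $p\in S$ is then completed by a vote for $h_v$, and the only such vote is the
prescribed message. Each relay slot of $O^*$ is accepted on its unique packet.
These messages already cost $w(O^*)$, so no others are sent.
\end{proof}

The restriction is needed, since the producers together can run the algorithm on
another value.

\subsection{Tolerance to Byzantine Behaviour}

Byzantine processes control part of a coalition's income, because they decide
whether to publish the tickets that they draw. They can offer this income in
return for silence towards a correct process. We show that such an offer can buy
only delay: credit is irrevocable and tickets do not expire, so the coalition
does better by collecting the bribe and sending the message afterwards.

Consider the NBART algorithm. The \emph{shadow} of a coalition is a private
simulation of $\sigma_S$ that is fed every message delivered to the members. The
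messages that it addresses to non-members are the coalition's \emph{duties}. Each
duty belongs to one slot of $\U$ and costs the weight of that slot. Let $M$ be the
set of outbound slots whose message becomes a duty but is never sent.

A strategy is \emph{$T$-compliant} if, whatever the other processes do, it
\begin{enumerate}
\item eventually sends every duty addressed to a process outside $T$,
\item never sends such a process a vote for a vector other than $h_v$, and
\item takes its members' consumed values and ledgers from the shadow.
\end{enumerate}

\begin{lemma}
Under the bounds of Theorem~\ref{thm:correct}, let the processes outside $T$ be
partitioned into groups that play $T$-compliant strategies. Then NBART 1--7 hold,
and their ledgers a.s.\ reach a common final value.
\end{lemma}

\begin{proof}
The shadows run the correct code, and every message that one addresses to another
is eventually delivered. They may receive further messages from non-Byzantine
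processes, but none is a vote for a wrong vector. The proofs of
Lemma~\ref{lem:ledger} and Theorem~\ref{thm:correct} use nothing more.
\end{proof}

\begin{theorem}
\label{thm:byz}
Let $S$ contain $K$ producers, where $N_\Pp\ge2F_\Pp+K+1$. Consider adversaries
that corrupt at most $F_\Pp$ producers and are fair to every strategy of $S$.
\begin{enumerate}
\item For every such adversary $A$, with Byzantine set $T$, and every strategy
$\tau$, there are $T$-compliant strategies $\tau_1,\tau_2,\dots$ such that
\[
\liminf_{r\to\infty}u_S(\tau_r,A)\ \ge\ u_S(\tau,A)+(\rho-1)\,\E w(M),
\]
where $M$ refers to the execution of $\tau$.
\item Suppose that the coalition knows only a distribution over such adversaries.
Let $Z$ be the expected weight of the slots of $\U$ from $S$ to $T$. Every strategy
within $\delta$ of the optimal expected utility has
$\E w(M)\le(Z+\delta)/(\rho-1)$.
\end{enumerate}
\end{theorem}

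\begin{proof}
A wrong vector gets votes from at most $F_\Pp+K<N_\Pp-F_\Pp$ producers, so no
consumer in $H$ adopts it. Wrong votes therefore have no effect on $H$. Moreover,
an outbound slot is accepted only if its prescribed message was sent.

For part 1, we may assume that $\tau$ has finite expected cost. Replace each wrong
vote that $\tau$ sends to $H$ by a malformed message of the same length. The
adversary sees only the length, so the execution is otherwise unchanged.

Let $\tau_r$ play this strategy for the first $r$ steps of the coalition. From then
on, it sends exactly those duties towards $H$ that it has not yet sent. It takes
its outputs from the shadow. This strategy is $T$-compliant.

Run $\tau$ and $\tau_r$ with the same randomness. The executions agree until the
coalition's step $r+1$. Just before that step, let $O_r$ be the set of accepted
outbound slots, let $\Lambda_{(r)}$ be the union of the ledgers in $H$, and let
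$M_r$ be the set of slots of $M$ whose messages are already duties. As $r$ grows,
these sets increase to the sets $O$, $\Lambda$, and $M$ of $\tau$.

Let $Y_r$ be the set of outbound slots whose messages $\tau_r$ sends after step
$r$. Then $M_r\subseteq Y_r$ and $Y_r\cap O_r=\emptyset$. Every slot of $Y_r$ is
accepted in the execution of $\tau_r$. For a job, the reason is that all
non-Byzantine producers eventually send their votes to the receiver, which then
adopts $h_v$. For a relay slot $(e,i,j)$, the shadow of $i$ has added $e$ and its
ancestors, so the packets that carry all of them are sent from $i$ to $j$.

Thus $\tau_r$ has at least $O_r\cup Y_r$ accepted, its final ledger contains
$\Lambda_{(r)}$, and it spends at most $w(Y_r)$ more than $\tau$. By
Lemma~\ref{lem:wage},
\[
u_S(\tau_r,A)\ge\rho\,\E w(O_r)+(\rho-1)\,\E w(M_r)
+\E I(\Lambda_{(r)})-\E\,\cost(\tau).
\]
By monotone convergence, the right side tends to
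$u_S(\tau,A)+(\rho-1)\E w(M)$.

For part 2, do not replace any votes, and let $\tau_r$ send its outstanding duties
to all non-members. This strategy does not depend on $T$. The additional messages
cost at most $Z$ in expectation, and the rest of the argument is unchanged. So the
optimum exceeds the utility of $\tau$ by at least $(\rho-1)\E w(M)-Z$.
\end{proof}

\subsection{Arbitrary Algorithms}

Call an algorithm $\pi$ \emph{halting} if, against every adversary with at most $t$
faults, each correct process a.s.\ reaches a state after which it neither sends
nor outputs. Here the adversary is told when a process halts. Fix an integer
budget $w$. Let $\eta$ be the supremum, over these adversaries, of the probability
that some correct process spends more than $w$ on some link. If the cost of $\pi$
is bounded, then $\eta=0$ for large $w$. If its expected cost is bounded, then
$\eta\to0$ as $w\to\infty$.

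The \emph{budgeted algorithm} $\pi^+$ has one job of weight $w+2$ on every link.
Tokens and the ledger use keys independent of $\pi$. A process runs $\pi$ and
\emph{stops} at the first of the following events.
\begin{enumerate}
\item It halts in $\pi$.
\item A step of $\pi$ would exceed the budget on some link. Instead of that step's
messages, it sends the one-packet notice \textsc{Exhausted} to all.
\item It has received \textsc{Exhausted} from $t+1$ processes.
\end{enumerate}
On stopping, it pads its traffic on each link to cost $w+1$ and sends the token. A
receiver completes the job when it has the token and messages of total cost $w+2$.

A player may then be indifferent between genuine messages and padding. An optional
\emph{audit} removes this indifference, at the expense of privacy. It requires
that local histories, up to stopping, have bounded length in fault-free
executions. A process that has stopped and completed all its incoming jobs sends
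everyone its history, padded to that length, with the token of a second job. A
receiver completes its second jobs once it has all these messages and the $n$
histories occur together in some fault-free execution of $\pi^+$.

\begin{theorem}
\label{thm:general}
Let $\pi$ be halting, and run $\pi^+$ with the ledger, with or without the audit.
\begin{enumerate}
\item For every adversary with at most $t$ faults, there is one against $\pi$ such
that the outputs of the correct processes can be coupled to agree with
probability at least $1-\eta$.
\item Under every scheduler, $\sigma_S$ is a best response for every coalition
$S\ne\I$.
\item With the audit, every such best response a.s.\ leaves the non-members with
histories that occur together in some fault-free execution of $\pi^+$.
\end{enumerate}
\end{theorem}

\begin{proof}
An adversary against $\pi$ can generate the additional keys and simulate the
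padding, tokens, and ledger, since it sees message lengths and halting. If a
correct process exceeds the budget, or all correct processes have halted, it
continues with any fair schedule. Until then the simulation is exact: the third
stopping rule needs a notice from a correct process, and no correct process
reveals its history before all correct processes have stopped. This proves part 1.

For part 2 we check that $\pi^+$ is a base. Property B1 holds by construction. For
B2, it suffices that every process a.s.\ stops in a fault-free execution. This is
clear if more than $t$ processes send \textsc{Exhausted}. Otherwise, fix a set $Q$
of at most $t$ processes, and apply the simulation with $Q$ regarded as Byzantine.
On the event that exactly the members of $Q$ send the notice, no other process
exceeds the budget, so all the others a.s.\ halt. There are finitely many sets $Q$.
Theorem~\ref{thm:exact} now applies.

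For part 3, a best response has $\Lambda=\W$, so some non-member completes a second
job. The histories that it checked include the true histories of all non-members.
\end{proof}

\subsection{Payments that Sum to Zero}

So far credit is newly issued and valued at face value. It can instead be funded
by the players. Let a player's payment be its credit minus the average credit, so
that payments always sum to zero, and use payments in place of credit in $u_S$. A
coalition now loses from the entries of others.

Fix $0<\kappa<1/2$ and put $\gamma=1-2\kappa$, $q=\gamma/(3m)$, and
$R=4/(\gamma q)$. Let an entry $s$ credit $R_s$ to \emph{both} its sender and its
receiver, where $R_s=R$ for a relay slot and $R_s=R+2w_s/\gamma$ for a job. Since
$q$ has decreased, $\W$ still has finite expected size and
Lemma~\ref{lem:ledger} still holds.

\begin{theorem}
\label{thm:zerosum}
In this variant, the conclusions of Theorem~\ref{thm:exact} hold for every
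coalition with $|S|\le\kappa n$, provided that jobs between non-members are a.s.\
completed whatever $S$ does. For NBART with $N_\Pp\ge2F_\Pp+1$, the proviso holds
if $S$ contains at most $F_\Pp$ producers.
\end{theorem}

\begin{proof}
Call a slot \emph{external} if neither endpoint is in $S$. An external entry $s$ is
worth at least $-R_s$ to $S$. Any other entry is worth at least
$(1-2\kappa)R_s=\gamma R_s$.

The \emph{cluster} of $e\in\W$ consists of $e$ and its descendants in $\W$ that are
reached through external slots only. If $e\in\Lambda$, then the non-members add
its whole cluster by themselves. If $e\notin\Lambda$, then no member of the
cluster is in $\Lambda$. External jobs are in $\Lambda$ by the proviso. Hence
$\W\setminus\Lambda$ is the disjoint union of the clusters of its non-external
members.

The bits of the external slots below $e$ are not evaluated before $e$ enters the
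ledger of a non-member. They are therefore independent of the event
$e\in\W\setminus\Lambda$. Given this event, the cluster has in expectation at most
$qm/(1-qm)\le\gamma/2$ members besides $e$. For non-external $e$, its expected
worth is thus at least
\[
\gamma R_e-\gamma R/2\ \ge\ 2w_e/q_e .
\]
For an outbound slot $s$, the independence used in Lemma~\ref{lem:wage} gives
$\Pr[s\in\W\setminus\Lambda]=q_s\Pr[s\in O^*\setminus O]$. Compared with
$\sigma_S$, a strategy $\tau$ therefore loses expected payments of at least
$2\,\E w(O^*\setminus O)$. Taking costs into account,
\[
u_S(\sigma_S,A)-u_S(\tau,A)\ \ge\ \E w(O^*\setminus O)+\E[\cost-w(O)] .
\]
We conclude as in Theorem~\ref{thm:exact}. The claim about NBART follows from the
proof of Theorem~\ref{thm:correct}, with the producers of $S$ regarded as
Byzantine.
\end{proof}

\section{Lower Bound on the Rewards}
\label{sec:lower}

We return to credit at face value. Let $2\le t\le n-2$, and consider any
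message-driven algorithm that keeps a $t$-tolerant ledger. It may use
randomisation, cryptography, and any correlated setup. The only faults used below
are crashes and omitted or postponed messages. Put
\[
a=\lceil t/2\rceil\qquad\text{and}\qquad D=a\,(t-a+2)>t^2/4 .
\]
We construct a schedule in which every increase of the ledger becomes irrevocable
while $D$ messages could still be withheld. The players send these messages only
if they expect a further increase that covers the cost.

\subsection{The Schedule}

Choose two disjoint sets of $a$ processes. Let $G_r$ be the first set for odd $r$
and the second for even $r$. Since $2a\le t+1<n$, some process $z$ is in neither.

The scheduler $A^*$ works in phases $r=1,2,\dots$, and phase $1$ begins by starting
all processes. In phase $r$ it visits the links into $\I\setminus G_r$ cyclically,
in a fixed order, and delivers the oldest message on each. When these links are
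all empty, it gives every process one tick, which ends the phase.

Every phase ends a.s., even if one player $i$ deviates. Otherwise the processes
outside $G_r\cup\{i\}$ would send infinitely many messages while $G_r$ takes no
steps. An adversary that corrupts $G_r\cup\{i\}$ can reproduce this, and
$a+1\le t$, contradicting L2. Hence $A^*$ is fair to all these behaviours.

Now suppose that everyone is correct. Let $b^{(r)}$ be the vector of $z$ at the
end of phase $r$, with $b^{(0)}=0$. By L1 and L3, these vectors increase to the
final vector $b^{(\infty)}$. Let $P_r$ be the set of messages sent during phase
$r$ from $\I\setminus G_r$ to $G_r$.

\begin{lemma}
\label{lem:phase}
Almost surely, at the end of phase $r$, the processes outside $G_r$ hold $b^{(r)}$
and those in $G_r$ hold $b^{(r-1)}$.
\end{lemma}

\begin{proof}
If $G_r$ crashes at the end of phase $r$, nothing more is delivered to the other
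processes. By L3 their vectors are already equal, and $z$ is one of them. The
members of $G_r$ receive nothing in phase $r$, and for $r>1$ they lie outside
$G_{r-1}$.
\end{proof}

\begin{lemma}
\label{lem:pending}
Almost surely, $b^{(r)}\ne b^{(r-1)}$ implies $|P_r|\ge D$.
\end{lemma}

\begin{proof}
It suffices to show that each $j\in G_r$ is then addressed in $P_r$ by at least
$t-a+2$ senders. Suppose that this fails with positive probability. Then there are
a fixed $r$, a fixed $j\in G_r$, and a fixed set $Q\subseteq\I\setminus G_r$ with
$|Q|\le t-a+1$ such that the following event has positive probability:
$b^{(r)}\ne b^{(r-1)}$, and all messages of $P_r$ addressed to $j$ come from $Q$.

Corrupt $Q\cup(G_r\setminus\{j\})$, which has at most $t$ members. Let them follow
the algorithm under the schedule $A^*$, except that they omit their messages to
$j$ in phase $r$ and crash at its end. Afterwards use any fair schedule. The
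omitted messages would not have been delivered in phase $r$, so the states at its
end are unchanged.

No message to $j$ was in transit when phase $r$ began. On the event above, no
message to any correct process is in transit when it ends. Hence $j$ holds
$b^{(r-1)}$ forever. Since $|G_r\cup Q|\le t+1<n$, some correct process outside
$G_r$ holds $b^{(r)}$ forever. This contradicts L3.
\end{proof}

\subsection{Necessity of an Exponential Tail}

\begin{theorem}
\label{thm:lower}
Let $2\le t\le n-2$. Suppose that a message-driven algorithm keeps a $t$-tolerant
ledger and is an $\epsilon$-equilibrium. Let $X$ be its total final credit under
$A^*$. Then, for every $x\ge0$,
\begin{equation}
\label{eq:residual}
\E(X-x)^+\ \ge\ D\Pr[X>x]-n\epsilon .
\end{equation}
If $\epsilon=0$ and the algorithm sends a message with positive probability, then
$\E e^{X/D}=\infty$.
\end{theorem}

\begin{proof}
Both claims are trivial if $\E X=\infty$, so assume otherwise. A silent player has
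utility at least $0$, so the expected costs are finite too.

Fix $x$ and a player $i$, and consider the following deviation. Player $i$ runs the
algorithm and learns the current phase by counting ticks. In each phase $r$ with
$i\notin G_r$, it postpones its messages to $G_r$ until its tick. If its vector then
sums to more than $x$, it discards these messages and stops forever. Otherwise it
sends them in their original order. Since $A^*$ would not have delivered them in
phase $r$, all deliveries and states are the same as in the prescribed execution
until $i$ stops.

Couple the two executions. If $X\le x$, then $i$ never stops, and its credit and
cost are unchanged. If $X>x$, let $r^*$ be the first phase in which $b^{(r^*)}$ sums
to more than $x$. By Lemma~\ref{lem:phase}, $i$ stops at the end of phase $r^*$ if
$i\notin G_{r^*}$, and at the end of phase $r^*+1$ otherwise. It saves at least
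$p_i$, the number of its messages in $P_{r^*}$.

When $i$ stops, another process holds the same vector, because $n-a\ge2$. By L1 and
L3, with $i$ as the only faulty process, the final credit of $i$ is at least
$b_i^{(r^*)}$. The deviation gains at most $\epsilon$, so
\[
\E\Big[\big(p_i-b_i^{(\infty)}+b_i^{(r^*)}\big)\,\mathbf{1}_{X>x}\Big]\le\epsilon .
\]
Sum over $i$. On the event $X>x$, Lemma~\ref{lem:pending} gives $\sum_ip_i\ge D$,
while $\sum_i(b_i^{(\infty)}-b_i^{(r^*)})\le X-x$. This proves
\eqref{eq:residual}.

The function $g(x)=\E(X-x)^+$ is Lipschitz, with $g'(x)=-\Pr[X>x]$ almost
everywhere. So \eqref{eq:residual} says that $(g(x)+n\epsilon)e^{x/D}$ is
non-decreasing, and hence
\begin{equation}
\label{eq:gronwall}
g(x)+n\epsilon\ \ge\ (\E X+n\epsilon)\,e^{-x/D}.
\end{equation}
Let $\epsilon=0$, and suppose that some player has positive expected cost. That
player does no better by staying silent, so $\E X>0$. Finally,
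\[
D^2\,\E e^{X/D}\ \ge\ \E\int_0^X(X-x)e^{x/D}\,dx
\ =\ \int_0^\infty g(x)e^{x/D}\,dx ,
\]
and the last integrand is at least $\E X$ by \eqref{eq:gronwall}.
\end{proof}

\begin{corollary}
Under the hypotheses of Theorem~\ref{thm:lower}:
\begin{enumerate}
\item If $X$ is a positive constant, then $\epsilon\ge D/n$. This covers
deterministic algorithms that pay anything under $A^*$, and algorithms that
guarantee each correct player a fixed positive reward.
\item If $\epsilon>0$ and $X\le\bar x$ a.s., then
$\bar x\ge D\ln\big(1+\E X/(n\epsilon)\big)$.
\end{enumerate}
\end{corollary}

\begin{proof}
For part 1, let $x$ increase to $X$ in \eqref{eq:residual}. For part 2, take
$x=\bar x$ in \eqref{eq:gronwall}.
\end{proof}

\subsection{Discussion}

Theorems~\ref{thm:exact} and~\ref{thm:lower} show what is lost when the observer is
removed. Exact incentives survive, even against large coalitions, but bounded
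rewards do not. By \eqref{eq:tail}, our ledger has the optimal tail scale up to a
constant factor when $t=\Theta(n)$ and the wage is constant. For smaller $t$, a gap
between $t^2$ and $n^2$ remains. The lower bound does not cover credit that can be
revoked, or players who consider only the worst pattern of faults.

The positive results also have limits. Exact optimality is proved for fault-free
executions only. With faults, a coalition may gain by delaying messages or by
ignoring Byzantine processes, and Theorem~\ref{thm:byz}, which limits the harm, is
proved only for NBART. In Theorem~\ref{thm:general}, players have no stake in the
outputs of $\pi$, and the audit does not verify their inputs or coin tosses. The
equilibria are of Nash type, and we do not claim that they are sequential.
Finally, the ledger attests messages. It does not attest the local acts of
producing and consuming, which the observer of~\cite{vdr} is assumed to see.

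\end{document}
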